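# Achieving the Cut Capacity with Logarithmic Delay in Every Balanced Bounded-Degree Expander

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Srikant showed that a peer-to-peer network formed from random regular digraphs can stream at the maximum rate, with $O(\log N)$ delay, to all but a vanishing fraction of its $N$ peers. We show that neither the randomness nor the exceptional peers are needed. Let the network be any bounded-degree expander in which each peer has equal in-degree and out-degree, and let $M$ be its cut capacity. We prove that it contains $M$ edge-disjoint spanning arborescences of depth $O(\log N)$, rooted at any prescribed source. The constant depends only on the degree bound and the expansion. Thus, in these networks, Edmonds' branching theorem holds with depth of optimal order and without the loss of a single arborescence. The result is an existence theorem. Its proof builds a linear network code and then removes the coding at a bounded cost in delay.

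## I. Introduction

Take $N$ peers joined by directed edges of unit capacity, and let one of them be the source of a live stream. If some set of other peers is entered by only $M$ edges, the streaming rate cannot exceed $M$. Edmonds [3] proved that the smallest such $M$, the cut capacity, is always achievable: the network contains $M$ edge-disjoint spanning arborescences rooted at the source. The delay of this scheme is the depth of the arborescences, on which his theorem gives no bound better than $N-1$. With bounded degrees, the best delay one can hope for is of order $\log N$.

Kim and Srikant asked whether the best rate and the best order of delay can be had together on a sparse overlay that is easy to maintain. For a union of random Hamiltonian cycles, an overlay proposed by Law and Siu [4], they obtained logarithmic delay at any fixed fraction of the capacity [2]. For a union of random 1-regular digraphs, they reached the maximum rate with logarithmic delay for a $1-o(1)$ fraction of the peers [1]. The second result leaves some peers without the full stream. Both proofs also depend on the exact distribution of the overlay, which is lost if peers choose their neighbors, or their departure times, with knowledge of the topology.

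In this paper, we prove that expansion is sufficient. Call a digraph *balanced* if every peer has as many incoming as outgoing edges. In every balanced expander of bounded degree, every source can stream to every peer at exactly the cut capacity with $O(\log N)$ delay. The expansion may be any positive constant, and the network may have arbitrarily many short cycles. We do not give a distributed construction, and the constant in the delay is very large.

The difficulty is that there may be nothing to spare. If all in-degrees equal $M$, the arborescences must use every edge except the $M$ edges entering the source. We therefore cannot split the network into $M$ spanning expanders and search each one separately. Growing a shallow arborescence greedily is also unsafe, since it can force another flow onto a long path.

We next describe the closest earlier work. Logarithmic delay is known for specially designed topologies, such as de Bruijn networks [6] and the overlay of [5], which operates below capacity. For general undirected graphs, small diameter and large edge connectivity $\lambda$ do not guarantee a shallow packing [7]. Chuzhoy, Parter and Tan [8] pack $\lfloor\lambda/2\rfloor$ trees, using each edge at most twice, with a depth bound exponential in the diameter. When short disjoint paths exist, they obtain much smaller depth with congestion $O(\log N)$. Lee, Lin, Tsai and Wu [9] keep the exact number of disjoint trees in a simple graph, with diameter $O(N/\delta)$ for minimum degree $\delta$. The distributed broadcast algorithms of [10] for expanders and [11] for all graphs are optimal up to polylogarithmic factors. For bounded degrees, these bounds either lose a factor in the rate or give no sublinear depth. To our knowledge, no earlier result gives the exact capacity with logarithmic depth in general balanced bounded-degree expanders.

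Several of our tools are borrowed. Lemma 1 is the uncrossing argument of Lovász [12], in the matroid form of Durand de Gevigney, Nguyen and Szigeti [13]. Vector labels come from linear network coding [14], and the removal of coding without regard to delay is studied in [15]. Random walks were used to find disjoint paths in expanders in [16], and the local lemma was applied to all connected sets in [17].

Sections II and III give the model and the main result. Section IV states the three propositions that imply it, and the Appendix contains their proofs.

## II. System Model

### A. The Overlay

The overlay is a digraph $G=(V,E)$ on $N\ge2$ peers, with source $r$. Parallel edges are allowed, and loops are discarded. Let $\rho(X)$ be the number of edges entering $X\subseteq V$. For $\varphi>0$, we call $G$ a *$(\Delta,\varphi)$-expander* if all in-degrees and out-degrees are at most $\Delta$ and
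$$\rho(X)\ge\varphi\min(|X|,N-|X|)\qquad\text{for all }X\subseteq V.$$
The *cut capacity* $M$ is the minimum of $\rho(X)$ over nonempty $X\subseteq V\setminus\{r\}$. If $G$ is balanced, exactly $\rho(X)$ edges leave $X$, so $\rho(X)\ge M$ for every nonempty proper subset $X$. Note that $1\le M\le\Delta$.

Paths, trails and walks are directed. *Distance* and *connectedness* ignore directions. At most $\mathrm{vol}(x):=(2\Delta)^{x+1}$ peers lie within distance $x$ of a given peer. A set is *$R$-separated* if its pairwise distances exceed $R$. An arborescence is directed away from its root, and an in-arborescence toward its root.

### B. Chunk Dissemination

As in [1], time is slotted and an edge carries one chunk per slot. The source splits the stream into $M$ flows, each generating one chunk per slot. The edges assigned to a flow form its *flow graph*. If the flow graphs are edge-disjoint spanning arborescences of depth at most $h$, then immediate forwarding delivers every chunk to every peer within $h$ slots.

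## III. Streaming Rate and Delay

**Theorem 1.** *For every $\Delta$ and $\varphi>0$ there is a constant $C$ with the following property. Every balanced $(\Delta,\varphi)$-expander with $N$ peers and cut capacity $M$ contains, for every source $r$, $M$ edge-disjoint spanning arborescences rooted at $r$, each of depth at most $C\log N$.*

The number $M$ cannot be increased. The order of the depth is also optimal, since at most $\mathrm{vol}(h)$ peers lie within $h$ hops of the source.

**Corollary 1.** *In a balanced $(\Delta,\varphi)$-expander, any source can stream to all peers at the cut capacity with delay at most $C\log N$, without coding.*

For fixed $M\ge2$, a union of $M$ independent random directed Hamiltonian cycles is balanced and has cut capacity $M$. It is an expander with high probability [18]. Corollary 1 therefore covers the overlay of [2]. It continues to apply after any sequence of arrivals and departures that preserves balance, the degree bound and the expansion, with the arborescences recomputed.

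**Corollary 2.** *Let $G$ be a $\lambda$-edge-connected undirected graph of maximum degree $\Delta$, in which at least $\varphi|X|$ edges leave every set $X$ with $|X|\le N/2$. Then $G$ has $\lambda$ spanning trees of diameter $O_{\Delta,\varphi}(\log N)$ that together use each edge at most twice. If all degrees are even, it has $\lfloor\lambda/2\rfloor$ edge-disjoint spanning trees of diameter $O_{\Delta,\varphi}(\log N)$.*

*Proof.* For the first claim, replace each edge by two opposite edges. For the second, orient $G$ along an Euler tour, which halves every cut. Then apply Theorem 1. ∎

## IV. Depth of the Flow Graphs

From now on, $G$ is a balanced $(\Delta,\varphi)$-expander, and *bounded* means at most a constant depending only on $\Delta$ and $\varphi$. For bounded $N$, Theorem 1 follows from Edmonds' theorem, so we assume that $N$ is large. The proof has three steps.

**Step 1:** We embed $M+1$ edge-disjoint expanders in $G$, each passing close to every peer.

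**Step 2:** We route the $M$ flows through $M$ of them, along trees of depth $O(\log N)$. The last expander and the remaining edges distribute linear combinations of the flows. The peers that are left out form connected sets of bounded size.

**Step 3:** We repair this partial solution by operations of bounded radius, and then replace every linear combination by a single flow.

All three steps use the following tool.

### A. Labeling Edges with Vectors

In a *labeling*, some edges are *used* and carry a vector, and some peers have initial vectors. A peer *holds* its initial vectors and the labels of its used incoming edges. Let $W_v$ be the span of the vectors held by $v$. Let $W_X=\sum_{v\in X}W_v$, and put
$$f(X)=\rho_U(X)+\dim W_X,$$
where $\rho_U(X)$ counts the unused edges entering $X$. The labeling is *safe* if $f(X)\ge M$ for all nonempty $X$. A nonempty set is *tight* if $f(X)=M$.

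A *move* gives an unused edge $(u,v)$ a label in $W_u\setminus W_v$. A move never increases $f$, so tight sets stay tight as long as the labeling stays safe.

**Lemma 1.** *Let $X$ be tight in a safe labeling. We can* saturate *$X$, that is, achieve $W_x=W_X$ for all $x\in X$, by safe moves on edges inside $X$. Each new label is a vector held by the tail of its edge.*

We also maintain a family of disjoint connected tight sets, called *blocks*, which is initially empty. Some used edges are declared *regular*. Every other used edge has both ends in one block.

**Lemma 2.** *In a safe labeling, let $e=(u,v)$ be an edge that is not regular, and let $z\in W_u$. We can* push *$z$ over $e$, that is, achieve $z\in W_v$ by safe moves, in one of four ways:*

1. *do nothing;*
2. *label $e$ with $z$ and declare it regular;*
3. *saturate a block containing $u$ and $v$;*
4. *form a new block $X\ni v$, which absorbs the blocks that it meets, and saturate it.*

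*In the last case, just before the saturation, $e$ is unused and enters $X$, $z\in W_X$, $\dim W_X<M$, and every used edge entering $X$ is regular.*

Both lemmas are proved in Appendix A. Whenever the new blocks have bounded size, a push is a local operation.

### B. The Backbone

A *relay* is an abstract tree made of an in-arborescence and an out-arborescence with a common root, its *center*. The out-arborescence has at least one edge. Each vertex of the relay sits at a peer, and each edge is represented by a path of $G$ between the corresponding peers, called a *trunk*. A trunk may have length zero.

Some vertices of the in-arborescence are *in-ports*, and some non-root vertices of the out-arborescence are *out-ports*. Every vertex that is not a port is of one of two kinds:

- a *merge*, with at least two incoming edges and at least one outgoing edge;
- a *branch*, with one incoming edge and at least two outgoing edges.

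A *link* from relay $a$ to relay $c$ consists of an out-port of $a$ and an in-port of $c$ that sit at the same peer.

A *backbone* is a family of relays and links in which all trunks are edge-disjoint and the centers sit at distinct peers. Each relay has a type in $\{0,\dots,M\}$. Let $H_i$ be the digraph formed by the relays of type $i$ and the links between them. Let $G^\circ$ be $G$ with all trunk edges deleted.

**Proposition 1.** *There are a bounded $D$ and a backbone with the following properties.*

- **(B1)** *Each relay has at most $D$ vertices and at most $D$ links, and its trunks have total length at most $D$.*
- **(B2)** *In $H_i$, at least $|X|$ links enter, and at least $|X|$ links leave, every set $X$ of at most half the relays.*
- **(B3)** *Each relay of type 0 receives a link from a relay of every type. Each port sits at the same peer as an out-port of a relay of type 0.*
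- **(B4)** *For each type, every peer can reach a center of that type, and be reached from one, in at most $D$ hops.*
- **(B5)** *For every nonempty $X\subseteq V$, the number of edges of $G^\circ$ entering $X$ plus the number of trunks meeting $X$ is at least $M$.*

The proof is in Appendix B.

### C. From the Backbone to a Plan

A *unit* consists of an in-arborescence and an out-arborescence in $G$ with a common root, its *apex*. Either may be a single peer. An *$(h,L)$-plan* consists of arborescences $T_1,\dots,T_M$ rooted at $r$, not necessarily spanning, and of units with distinct apexes, such that:

- all these arborescences and in-arborescences are pairwise edge-disjoint;
- each $T_i$ has depth at most $h$, and each half of a unit has at most $L$ edges;
- the in-arborescence of each unit contains a peer of every $T_i$;
- every connected set of $L$ peers meets the out-arborescence of some unit.

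A unit collects all the flows and broadcasts one linear combination of them. The following standard consequence of the local lemma lets us place the necessary modifications far apart.

**Lemma 3.** *Fix $R$ and $c$, and let $s$ be sufficiently large in terms of $\Delta,R,c$. Consider a family of $s$-element sets of peers in which no peer lies in more than $s^c$ sets. Then some $R$-separated subset of their union meets every set of the family.*

**Proposition 2.** *$G$ has an $(h,L)$-plan with $h=O(\log N)$ and $L$ bounded.*

The proofs are in Appendices C and D.

### D. From a Plan to Spanning Arborescences

The trees of a plan need not extend to a packing, since they may occupy every edge into some set. They can, however, be repaired.

**Proposition 3.** *If $G$ has an $(h,L)$-plan, then it has $M$ edge-disjoint spanning arborescences rooted at $r$ of depth at most $C'(h+1)$, where $C'$ depends only on $\Delta$ and $L$.*

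The proof, in Appendix E, uses neither balance nor expansion. Propositions 2 and 3 together prove Theorem 1.

## V. Conclusions

In a balanced expander of bounded degree, streaming at the exact cut capacity to every peer costs only a constant factor in delay over the broadcast of a single chunk. Three questions remain open here: whether balance can be dropped, whether the constant can be made polynomial in $\Delta/\varphi$, and whether the arborescences can be found and maintained by a practical distributed algorithm.

## Appendix

We use the Lovász local lemma [19] for events determined by independent variables. All events can be avoided if there are numbers $x_{\mathcal A}\in(0,1)$ with $\Pr[\mathcal A]\le x_{\mathcal A}\prod(1-x_{\mathcal B})$, where the product is over the other events that share a variable with $\mathcal A$. In particular, it suffices that each event has probability at most $q$ and shares variables with at most $n$ others, where $eq(n+1)\le1$.

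### A. Proof of Lemmas 1 and 2

Labeling an edge $e$ with $z$ lowers $f(X)$ exactly when $e$ enters $X$ and $z\in W_X$. So a move is unsafe exactly when some tight set has these two properties. We say that such a set *obstructs* the move.

Let $X,Y$ be intersecting tight sets, and let $n$ be the number of unused edges between $X\setminus Y$ and $Y\setminus X$, in either direction. Then
$$f(X)+f(Y)=f(X\cap Y)+f(X\cup Y)+n+\dim(W_X\cap W_Y)-\dim W_{X\cap Y}.$$
By safety,
$$X\cap Y\text{ and }X\cup Y\text{ are tight},\qquad n=0,\qquad W_{X\cap Y}=W_X\cap W_Y.\tag{1}$$

*Lemma 1.* If $X$ is not saturated, choose a minimal tight $Y\subseteq X$ that has a peer $y$ with $W_y\ne W_Y$. Let $Y'=\{x\in Y:W_x\subseteq W_y\}$. Since $\dim W_{Y'}<\dim W_Y$, safety gives $\rho_U(Y')>\rho_U(Y)$. Hence some unused edge $(u,v)$ goes from $Y\setminus Y'$ to $Y'$. The peer $u$ holds a vector $z\notin W_y$, and so $z\notin W_v$.

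Suppose that $X'$ obstructs labeling $(u,v)$ with $z$. By (1), $X'\cap Y$ is tight and $z\in W_{X'\cap Y}$. This set contains $v$ but not $u$, which contradicts the minimality of $Y$. So the move is safe, and we repeat. ∎

*Lemma 2.* If $z\in W_v$, do nothing. If $u$ and $v$ share a block, saturate it. Otherwise $e$ is unused, and we label it with $z$ if this is safe.

In the remaining case, some $X_0$ obstructs the move. Let $X_1$ consist of the peers that reach $v$ along unused edges inside $X_0$. Then $\rho_U(X_1)\le\rho_U(X_0)$ and $W_{X_1}\subseteq W_{X_0}$. By safety, $X_1$ is tight and $W_{X_1}=W_{X_0}\ni z$.

Let $X$ be the union of $X_1$ and the blocks meeting it. It is connected, and it is tight by (1). None of these blocks $Y$ contains $u$. Otherwise $e$ would join $Y\setminus X_1$ to $X_1\setminus Y$, contrary to (1). Thus $e$ enters $X$, and $\dim W_X<M$. Every old block is inside $X$ or disjoint from it, so the used edges entering $X$ are regular. Saturating $X$ gives $z\in W_v$. ∎

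### B. Proof of Proposition 1

**1) Random walks.** Let $A$ be the transition matrix of the walk that takes each outgoing edge with probability $1/(2\Delta)$ and otherwise pauses. By balance, $A$ is doubly stochastic, and $A^T$ describes the backward walk. Write $\pi(\omega)$ for the probability of a walk $\omega$ given its start. This is also its probability as a backward walk given its end.

The matrix $AA^T$ is symmetric and stochastic, and $AA^T\ge A/2$ entrywise. Its conductance is therefore at least $\Phi=\varphi/(4\Delta)$, and Cheeger's inequality [20] bounds its second eigenvalue by $1-\Phi^2/2$. Hence there is a constant $\mu\in(0,1)$ such that every product $\Pi$ of $j$ factors $A$ or $A^T$ satisfies
$$\mathbf 1_X^T\Pi\mathbf 1_Y\le|X||Y|/N+\mu^j\sqrt{|X||Y|}.\tag{2}$$
For bounded $j$ and large $N$, all entries of $\Pi$ are at most $2\mu^j$.

Put $\Gamma=2\Delta$, and fix an integer $\kappa\ge20$ with $\mu^\kappa\le\Gamma^{-100}$. For a large constant $t$, set
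$$\tau=\kappa^2t,\quad\ell_1=\kappa\tau,\quad\ell_2=\kappa^2\tau,\quad\ell=\ell_1+\ell_2,\quad p=\Gamma^{-10\tau},\quad d=t^2.$$
In parts 2–4, asymptotic notation refers to $t\to\infty$, and $N$ is large in terms of $t$.

**2) Sites.** Each peer independently becomes a candidate with probability $(M+1)p$, and then chooses a uniform type. A candidate $v$ draws a walk of $2\tau$ steps, its *spine*, from $v^-=v$ to a peer $v^+$. It is a *site* if:

- no other candidate lies within distance $8\tau$;
- the first half of its spine has distance more than $2\kappa t$ from $v^+$;
- the second half has distance more than $2\kappa t$ from $v^-$.

Given either end of the spine, the last two conditions fail with probability $O(\tau\Gamma^{2\kappa t}\mu^\tau)=o(1)$.

The balls of radius $t$ about $v^-$ and $v^+$ are the *zones* of the site. Together with the spine they form its *territory*. A territory has at most $\Gamma^{2t}$ peers, and different territories are more than $2\tau$ apart. Consider a walk with any prescribed pattern of forward and backward steps. By conditioning on its position $\kappa t$ steps earlier, we get
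$$\Pr[\text{the walk is in a territory at time }j]\le2\Gamma^{2t}\mu^{\kappa t}\le2\Gamma^{-98t}\qquad(j\ge\kappa t).\tag{3}$$

An *outer walk* has $\ell_1$ steps and either starts at some $v^+$ or ends at some $v^-$. It is *good* if it meets the territories only in the zone of that end. For every site, a random outer walk is good with probability $1-o(1)$. Indeed, up to time $t$ it stays in its zone. Between times $t$ and $\kappa t$ it can fail only by hitting its own spine, which has probability $O(\tau^2\mu^t)$. For later times we use (3).

Let $g_i^+(x)$ be the sum of $\pi(\omega)$ over outer walks from sites of type $i$ to $x$. Let $\hat g_i^+(x)$ be the same sum over good walks, and put $F_i^+(y)=\sum_x\hat g_i^+(x)A^{\ell_2}(x,y)$. Define $g_i^-,\hat g_i^-,F_i^-$ symmetrically. We claim that the sites can be chosen so that, at every peer,
$$g_i^\pm\le1.01p,\qquad0.99p\le F_i^\pm\le1.01p.\tag{4}$$

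By double stochasticity, $\mathbb Eg_i^+(x)\le p$. Also $\mathbb E\hat g_i^+(x)$ is $p$ times the probability that a backward walk of $\ell_1+2\tau$ steps from $x$ gives a good outer walk followed by the spine of a site. We bound the ways in which this can fail.

- Another candidate interferes with probability $O(p\ell_1\Gamma^{8\tau})$.
- The spine conditions fail with probability $o(1)$.
- Given the outer walk, the spine meets it outside the zone of $v^+$ with probability $O(\tau\ell_1\mu^t)$.
- Given the outer walk, the zone of $v^-$ meets it with probability $O(\ell_1\Gamma^t\mu^{2\tau})$.

Hence $\mathbb EF_i^+(y)=(1-o(1))p$. The same holds for the other sign.

Each quantity in (4) has the form $\sum_x\psi(x)\Pi(x,y)$. Here $\Pi$ has $j$ factors, $0\le\psi\le1$, and $\psi(x)$ depends only on the choices made within distance $a$ of $x$. The pair $(j,a)$ is $(\ell_1,10\tau)$ or $(\ell_2,2\ell_1)$. Changing the choice of peer $u$ changes the sum by at most some $c_u$, where
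$$\sum_uc_u^2\le2\Gamma^{2a+2}\mu^j\le\Gamma^{-70\tau}.$$
McDiarmid's inequality [21] bounds the probability of a deviation of $p/200$ by $2\exp(-2(p/200)^2/\sum c_u^2)\le2\exp(-\Gamma^{50\tau}/20000)$. Each such event shares variables with only $e^{O(t)}$ others, so the local lemma proves (4).

Fix these sites. Summing $g_i^+$ over all peers shows that the number $n_i$ of sites of type $i$ is at most $1.01pN$.

**3) Forks.** A *fork* from site $a$ to site $c$ consists of three walks of $\ell$ steps that meet at a peer $m$:

- $\alpha$, from $a^+$ to $m$;
- $\beta$, from $b^+$ to $m$, where $b$ is a site of type 0;
- $\gamma$, from $m$ to $c^-$.

In each walk, the $\ell_1$ steps nearest the site must form a good outer walk. The other $\ell_2$ steps form its *inner part*. The weight of the fork is $w=d\,\pi(\alpha)\pi(\beta)\pi(\gamma)/p^2<1$. Fix the types of $a$ and $c$. By (4), the forks having a given admissible walk $\omega$ in a given one of the three positions have total weight between $0.98d\pi(\omega)$ and $1.03d\pi(\omega)$.

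A fork is *proper* if its inner parts avoid all territories, and each outer walk has no peer in common with the other two walks. For fixed $a$, the improper forks have total weight $o(d)$. To see this, generate $\alpha$ at random from $a^+$, and then generate $\beta$ backward and $\gamma$ forward from its end.

An outer walk meets another of the three walks with probability $O(\ell^2\mu^{\ell_2})$, because at least $\ell_2$ fresh steps separate the two positions. These forks weigh $O(d\ell^2\mu^{\ell_2}/p^2)=o(d)$. For the other condition, sum over the outer walks of $\beta$ and $\gamma$ using $\hat g\le1.01p$. The forks whose inner parts meet a territory then weigh at most $1.03d$ times the probability that the random inner parts do so. This probability is $o(1)$ by (3).

The same argument applies for fixed $c$. Thus the proper forks from a given site to a given type weigh at least $0.97d$, and so do those from a given type to a given site.

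Let $X$ be a set of at most $n_i/2$ sites of type $i$. By (2) and (4), the forks from $X$ to $X$ weigh at most
$$1.01\,\frac dp\Big(\frac{|X|^2}N+\mu^{2\ell}|X|\Big)\le0.52d|X|.$$
So the proper forks from $X$ to the other sites of type $i$ weigh at least $0.45d|X|$. The same holds in the opposite direction.

Two distinct proper forks *conflict* if they share a peer outside all zones. For such a peer $y$, we have $\sum_vA^j(v^+,y)\le2\mu^t$ for every $j$. Indeed, the sum vanishes for $j\le t$, and each peer is within $t$ steps of at most one $v^+$. The same bound holds for walks into the peers $v^-$. Hence the forks that conflict with a given fork have total weight at most $\varepsilon=O(d\ell^2\mu^t)$, and $d\varepsilon=o(1)$.

**4) Selecting forks.** Select each proper fork independently, with probability equal to its weight. Call two sites adjacent if there is a fork from one to the other. Each site has $e^{O(t)}$ neighbors. There are three kinds of bad events.

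- (i) Two conflicting forks, of weights $w$ and $w'$, are both selected.
- (ii) A set $X$ of at most $n_i/2$ sites of type $i$, connected under adjacency, sends fewer than $|X|$ selected forks to the other sites of type $i$, or receives fewer than $|X|$ from them. The two directions are separate events.
- (iii) A site $c$ of type 0 receives no selected fork from a given type. Here we put $X=\{c\}$.

By the Chernoff bound, an event of kind (ii) or (iii) has probability at most $e^{-d|X|/10}$. Give it the number $x=e^{-d|X|/20}$, and give an event of kind (i) the number $x=2ww'$.

There are $e^{O(tq)}$ connected sets of $q$ sites containing a given site. So the numbers of the events whose set $X$ contains a given site sum to at most $e^{-d/30}$. It follows that the numbers of the events sharing a variable with an event of kind (i) sum to $o(1)$. For an event of kind (ii) or (iii), they sum to
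$$O(d\varepsilon|X|)+e^{O(t)}e^{-d/30}|X|=o(|X|).$$
The products in the local lemma are thus at least $1/2$ and $e^{-|X|}$, respectively, and all bad events can be avoided. Summing over components extends the bounds in (ii) to disconnected $X$. We now fix $t$.

**5) Relays.** Consider a selected fork, and let $Y$ be the set of peers on its inner parts. Let $x_a$ and $x_b$ be the first peers of $\alpha$ and $\beta$ in $Y$, and let $x_c$ be the last peer of $\gamma$ in $Y$. By properness, each lies on the inner part of its own walk.

Using edges of the inner parts, choose a path from $x_a$ to $x_c$. Then choose a path from $x_b$ that stops at its first peer $y$ on the former path. Adding the outer portions gives three mutually edge-disjoint routes: from $a^+$ to $y$, from $b^+$ to $y$, and from $y$ to $c^-$. Each route meets the territories only in its own zone. The peer $y$ will host out-ports of $a$ and $b$ and an in-port of $c$, giving a link from $a$ to $c$.

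For a site $v$, let $o$ be the first peer of its spine that lies on the second half. Its *in-side* consists of the routes ending at $v^-$ and the spine up to $o$. Its *out-side* consists of the second half of the spine from $o$ onward and the routes starting at $v^+$.

All these sides are pairwise edge-disjoint. Routes of different forks can meet only in a zone, and then they belong to the same side. Also, the zone of $v^-$ avoids the second half of the spine, and the zone of $v^+$ avoids the first half. Similarly, the in-sides of different sites have no common peer.

In the in-side, take a minimal in-arborescence rooted at $o$ that contains the in-ports. In the out-side, take a minimal arborescence rooted at $o$ that contains the out-ports. Join them abstractly at $o$, and suppress every non-port vertex that has one incoming and one outgoing edge. If $o$ is suppressed, its nearest surviving predecessor becomes the center. Shorten each resulting trail to a path.

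This gives a backbone satisfying (B1)–(B3). Property (B4) follows from $F_i^\pm>0$. To get from $v^-$ to a center of the same type, follow the spine to $o$ and then take one link.

**6) Rerouting the trunks.** It remains to obtain (B5). For each trunk $\omega$, give its first peer an initial vector $z_\omega$, with all these vectors linearly independent. This labeling is safe, because $\rho(X)\ge M$ for nonempty $X\ne V$ and there are at least $M$ trunks. For each $\omega$, push $z_\omega$ over the edges of $\omega$ in order.

Consider a new block $X$. The used edges entering it belong to fewer than $M$ trunks, so $\rho(X)\le M+MD$. By expansion, $X$ or its complement has bounded size. Every center starts a trunk, so $X$ contains fewer than $M$ centers. By (B4), there are at least $N/\mathrm{vol}(D)$ centers. Hence $X$ has bounded size.

The edges labeled $z_\omega$ form an arborescence that is rooted at the first peer of $\omega$ and contains its last peer. This arborescence lies within $\omega$ and the blocks meeting $\omega$, so it has bounded size. Replace $\omega$ by the path in it between these two peers, and enlarge $D$.

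If $z_\omega\in W_X$, then either the new trunk meets $X$, or an edge labeled $z_\omega$ and lying on no new trunk enters $X$. Unused edges also lie on no new trunk. So $f(X)\ge M$ gives (B5). ∎

### C. Proof of Lemma 3

Mark each peer independently with probability $1/2$. Keep the marked peers of the union that have no other marked peer within distance $R$. Each set contains at least $s/\mathrm{vol}(2R)$ peers whose $R$-balls are disjoint. It is therefore missed with probability at most $(1-2^{-\mathrm{vol}(R)})^{s/\mathrm{vol}(2R)}$. This event shares variables with at most $\mathrm{vol}(2R)s^{c+1}$ others, so the local lemma applies for large $s$. ∎

### D. Proof of Proposition 2

Fix a backbone as in Proposition 1. Linked relays have centers within distance $2D$, and each $H_i$ is strongly connected by (B2).

**1) Connecting the source.** Let $R_0=D+M\,\mathrm{vol}(D)$, and let $B$ be the set of peers reachable from $r$ in at most $R_0$ hops. Delete from $H_i$ the boundedly many relays that meet $B$. This removes a bounded number $c$ of links.

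By (B2), a remaining set with no entering link, or with no leaving link, has at most $c$ relays or more than half of all relays of $H_i$. Order the strong components topologically, and take the first initial segment with more than $c$ relays. Its last component $\Lambda_i$ contains all but at most $2c$ of the remaining relays. Call the relays in the sets $\Lambda_i$ *live* and all others *dead*.

There is a constant $\eta>0$ such that, in $H_i[\Lambda_i]$, at least $\eta|X|$ links enter and at least $\eta|X|$ links leave every $X$ with $|X|\le|\Lambda_i|/2$. For large $X$ this follows from (B2), and for small $X$ from strong connectivity.

Let $G^*$ consist of the edges with tail in $B$ and the edges of the dead relays of types $1,\dots,M$. It has boundedly many edges, and none is on a live relay. Let $Y_i$ be the set of peers hosting in-ports of $\Lambda_i$. We claim that $G^*$ has edge-disjoint paths $P_1,\dots,P_M$ from $r$ such that $P_i$ ends in $Y_i$.

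If not, the max-flow min-cut theorem gives a set $Y\ni r$ with
$$\#\{\text{edges of }G^*\text{ leaving }Y\}+\#\{i\in\{1,\dots,M\}:Y\cap Y_i\neq\emptyset\}<M.\tag{5}$$
Search from $r$ inside $Y$, along edges of $G$, for $R_0-D$ steps. The search cannot stop growing, since at least $M$ edges of $G^*$ would then leave the reached set, and all of them would leave $Y$. So it finds more than $M\,\mathrm{vol}(D)$ peers.

One of these peers has distance more than $D$ from the tails of all the edges counted in (5). By (B4), $Y\cap B$ then contains a center of each type $i\ge1$. Its relay is dead, so a walk along dead relays of type $i$ leads from it to $Y_i$. Either this walk leaves $Y$, or $Y$ meets $Y_i$. Each type thus contributes at least one to (5), a contradiction.

Let $a_i\in\Lambda_i$ be a relay at whose in-port $P_i$ ends. Let $Z_0$ be the bounded set of peers that lie in $B$, on a dead relay, or on some $P_i$.

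**2) Trails and taps.** Call a peer *primary* if it hosts a port or a merge. Since $G$ is balanced, the out-degree minus the in-degree of a peer in $G^\circ$ equals the sum, over the relay vertices at that peer, of in-degree minus out-degree. At a non-primary peer, this is negative if the peer hosts a relay vertex, and zero otherwise.

Consequently, a component of $G^\circ$ with no primary peer hosts no relay vertex and is balanced. Its edges form one closed trail. In a component with a primary peer, Euler's theorem splits the edges into trails that start at primary peers. If the component is balanced, there is one closed trail. Otherwise, the trails start at peers whose out-degree exceeds their in-degree.

Put $C_1=\lceil4D\,\mathrm{vol}(4D)/\eta\rceil$ and $D_0=2D(C_1+1)$. Take $R_1$ sufficiently large in terms of these constants, and then take $s$ sufficiently large in terms of $R_1$. A component of $G^\circ$ is *small* if it has no primary peer and fewer than $s$ edges. Small components are strongly connected.

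Divide each trail into consecutive runs of $s$ edges, ignoring a shorter remainder. The edges of a run have at least $s/\Delta$ distinct heads. Choose $\lfloor s/2\Delta\rfloor$ of these heads at distance more than $R_1$ from the centers of $a_1,\dots,a_M$. Each peer is chosen for at most $\Delta$ runs. Lemma 3 gives an $R_1$-separated set $\Xi$ of *taps* that meets all the chosen sets. Therefore:

$(*)$ Every peer outside the small components is reached in $G^\circ$, in at most $3s$ hops, from a primary peer or a tap.

For each tap $x$, choose a path $Q_x$ of length at most $D$ from a center of type 0 to $x$. A relay of type $i\ge1$ is *broken* if it shares an edge with some $Q_x$. Its center is then within distance $2D$ of $\Xi$.

Let $X$ be connected in $H_i$, and let $y\le R_1/4$. Suppose that $X$ has centers within distance $y$ of two or more taps. Then it has at least $R_1/(8D)$ centers in the ball of radius $R_1/2$ about each such tap, and these balls are disjoint. In all cases, therefore,
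$$\#\{\text{relays of }X\text{ with center within distance }y\text{ of }\Xi\}\le\mathrm{vol}(y)\big(1+8D|X|/R_1\big).\tag{6}$$

Let $i\ge1$, and let $X\subseteq\Lambda_i$ be a connected set of unbroken relays with $C_1\le|X|\le|\Lambda_i|/2$. By (6) with $y=4D$, at most $\eta|X|/2$ links join $X$ to broken relays. So a forward or backward search among the unbroken relays of $\Lambda_i$ grows by a factor $1+\eta/(2D)$ per step while its size is in this range.

Call a live relay *clean* if its center has distance more than $D_0$ from $\Xi$. A search from a clean relay meets no broken relay in its first $C_1$ steps, so it reaches size $C_1$. It then exceeds $|\Lambda_i|/2$ within $O(\log N)$ steps. The relay $a_i$ is clean. Hence the unbroken part of $H_i[\Lambda_i]$ contains an arborescence $\mathcal T_i$, rooted at $a_i$ and of depth $O(\log N)$, that contains every clean relay of type $i$.

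**3) Trees and hubs.** For each $c\in\Lambda_0$ and $i\ge1$, fix a link into $c$ from a relay of type $i$, called its $i$-th *feeder*. Call $c$ *eligible* if all its feeders are clean. Only boundedly many $c$ have a dead feeder. By (6) with $y=D_0+2D$, at least half of every sufficiently large connected subset of $\Lambda_0$ is eligible.

Put $D_1=3s+2D$, $D_2=D_1+D+s$ and $R_2=2D_2+1$. For a large constant $s'$ and each $c\in\Lambda_0$, consider the first $2s'$ relays of a backward breadth-first search from $c$ in $H_0[\Lambda_0]$. They lie within $O(\log s')$ links of $c$. Choose $s'$ eligible ones among them. Each relay is chosen at most $(s')^{O(1)}$ times.

Lemma 3 now gives a set of eligible relays, called *active*, whose centers are $R_2$-separated. Every relay of $\Lambda_0$ is reached from an active relay by boundedly many links of $H_0[\Lambda_0]$.

Let $T_i$ consist of:

- $P_i$, and the route from its end to the center of $a_i$;
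- for each link of $\mathcal T_i$, the route from center to port to center;
- for each active relay, the route from the center of its $i$-th feeder to the linking port.

The *hub* of an active relay consists of the routes from its $M$ feeder ports to its center. We call that center an *apex*. The $T_i$ and the hubs are pairwise edge-disjoint. Let $Z$ consist of $Z_0$ and the active centers.

Call an edge *free* if it lies in no $T_i$ and no hub. Call a peer *served* if it is reached from an apex by a free path of bounded length.

**4) Peers outside the small components.** We claim that every such peer at distance more than $D_1$ from $Z$ is served.

- *Centers of $\Lambda_0$.* Follow a shortest sequence of links from the set of active relays. It enters no active relay, so it uses no hub.
- *Ports outside $Z_0$.* By (B3), such a port sits at an out-port of a relay of type 0. That relay is live, and the trunks of its out-arborescence are free.
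- *Merges at distance more than $D$ from $Z$.* The relay of such a merge is live and not active. The trees $T_i$ use at most one port-to-center route in its in-arborescence. Some edge into the merge is off that route, and so is everything behind that edge. This gives a free route to the merge from an in-port outside $Z_0$.
- *Taps $x$ at distance more than $2D$ from $Z$.* The path $Q_x$ starts at a center of $\Lambda_0$. It avoids the hubs, the paths $P_i$, and the edges of all unbroken relays of types $i\ge1$. So it is free.

An edge of $G^\circ$ is free unless it lies on some $P_i$. The claim now follows from $(*)$.

**5) Small components.** Call a small component *remote* if its distance from $Z$ exceeds $D_1+D$. Its own edges are free. Each trunk meeting it has served ends, and is either entirely free or part of one $T_i$.

We process the remote components in a bounded number of rounds, so that no trunk meets two components of the same round. This is possible by greedy coloring. Processing a component will make all its peers served.

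At any time, divide the trunks into *segments* at their peers in processed components. Regard $T_i$ as a collection of *pieces*. A piece is a segment, an edge of a processed component, or $P_i$. Let $d_i(v)$ be the least number of pieces of $T_i$ that lead, end to end, from $r$ to $v$. We maintain the following invariants.

- The ends of the pieces of $T_i$ have $d_i=O(\log N)$, and a finite $d_i$ stays finite.
- Served peers stay served.
- A segment meeting an unprocessed remote component has served ends, and is entirely free or a piece of one $T_i$.

Let $K$ be the component being processed, so that $|K|\le s$. Suppose first that a free segment meets $K$. Then all of $K$ is served through that segment and the edges of $K$, and we only subdivide the segments.

Otherwise, no free path from an apex enters $K$. We may therefore reassign the edges of $K$ without harming any served peer. Form a digraph $G_K$ on $K\cup\{*\}$. It contains the edges of $K$. For each segment $\sigma$ that visits $K$ at $x_1,\dots,x_m$ in this order, it also contains edges
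$$(*,x_1),\ (x_1,x_2),\ \dots,\ (x_{m-1},x_m),$$
which stand for the corresponding portions of $\sigma$. By (B5), at least $M$ edges of $G_K$ enter each nonempty subset of $K$. Giving $*$ the standard basis $\mathbf e_1,\dots,\mathbf e_M$ of $\mathbb R^M$ thus defines a safe labeling.

For each $i$, take the segments of $T_i$ that meet $K$ in increasing order of $d_i$ at their first peers. Push $\mathbf e_i$ along the edges of each in turn. No block contains $*$, so the edges out of $*$ that are used in this process are regular. Call these edges *retained*. After $\sigma$ has been pushed, its peer $x_m$ is reached by a path labeled $\mathbf e_i$. That path starts with the retained edge of a segment of $T_i$ that is no later than $\sigma$ in the order.

Next, saturate the tight set $K\cup\{*\}$. The edges labeled $\mathbf e_i$ then form a spanning arborescence of $G_K$. In $T_i$, replace the segments meeting $K$ by the following:

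- their final portions, after $x_m$;
- the retained edges labeled $\mathbf e_i$, and everything below them in this arborescence.

All other edges of $G_K$ become free.

Consider $y\in K$ and its $M$ labeled paths from $*$. If one of them does not start with a retained edge, then it is free and begins at a served peer, so $y$ is served. Otherwise, $y$ lies in every $T_i$. We then declare $y$ an apex, with the single peer $y$ as its hub.

We check the depth. Suppose that the last piece on a shortest route to $v$ was a segment from $u$ that meets $K$. Then $v$ is now reached by at most $s+1$ pieces from some peer $u'$ whose old value satisfies $d_i(u')\le d_i(u)$. By induction on $d_i(v)$, a whole round multiplies each finite $d_i(v)$ by at most $s+1$. Each new end of a piece is at most $s$ pieces beyond an old one. The number of rounds is bounded, so the invariants hold throughout.

**6) The plan.** Every unserved peer is now within distance $D_2$ of $Z$. The $D_2$-balls about the active centers are pairwise disjoint and nonadjacent, and the $D_2$-neighborhood of $Z_0$ has bounded size. Hence connected sets of unserved peers have bounded size.

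Replace each $T_i$ by a breadth-first arborescence inside it. In each hub, take an in-arborescence that contains its peers from $T_1,\dots,T_M$. For the out-arborescences, take a breadth-first forest of free edges from all apexes, truncated at a bounded depth that covers the served peers. This is the required plan. ∎

### E. Proof of Proposition 3

In this proof, constants depend only on $\Delta$ and $L$. Give $r$ the basis $\mathbf e_1,\dots,\mathbf e_M$. This labeling is safe. Put
$$m=M(2^M+1)+1,\qquad C_0=m(L+1)(1+2\Delta L).$$

Take a connected set of $C_0$ peers, and delete those that lie in out-arborescences of units. The remaining components have fewer than $L$ peers each, so at least $m(L+1)$ peers were deleted. Hence:

$(**)$ Every connected set of at least $C_0$ peers meets the out-arborescences of $m$ units whose apexes are within distance $C_0+2L$ of each other.

We label edges in three phases, and show that every block has fewer than $C_0$ peers.

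**1) The trees.** For $j=1,\dots,h$ and each $i$, push $\mathbf e_i$ over the edges of $T_i$ whose heads have depth $j$. All labels are basis vectors, and the edges labeled $\mathbf e_i$ form an arborescence rooted at $r$.

Suppose that pushing over $e$ creates a block $X$ with $|X|\ge C_0$. Every unit edge entering $X$ is unused, and $\rho_U(X)\le M$. By $(**)$, some unit meets $X$ in its out-arborescence and has no edge entering $X$. Its in-arborescence then lies inside $X$, so $X$ meets every $T_i$.

Since $\dim W_X<M$, we have $r\notin X$. So every $T_i$ has an edge entering $X$, and this edge is unused if $\mathbf e_i\notin W_X$. The edge $e$ is a further unused entering edge, since the vector being pushed lies in $W_X$. Thus $f(X)\ge M+1$, a contradiction.

Suppose that a peer acquires $\mathbf e_i$ at level $j$. It does so, from a peer that had $\mathbf e_i$ before that level, through at most one regular edge followed by a path inside one block. The arborescences built in this phase therefore have depth at most $C_0h$.

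**2) The units.** Color the units with boundedly many positive integers $\theta$, so that apexes of the same color are more than $2(C_0+2L)$ apart. Process one color per round. For nonempty $S\subseteq\{1,\dots,M\}$, put
$$z(\theta,S)=\sum_{i\in S}\theta^i\mathbf e_i.$$
By the Vandermonde determinant, $M$ such vectors with the same $S$ and distinct $\theta$ span $\{\mathbf e_i:i\in S\}$.

For a unit of color $\theta$, choose a peer $y_i$ of $T_i$ in its in-arborescence, for each $i$. Work from the leaves to the apex. Over each edge, push $z(\theta,S)$, where $S$ is the set of $i$ for which the path from $y_i$ to the apex uses that edge. Skip the edge if $S$ is empty. This vector lies in the space of the tail, since it is a sum of vectors already pushed there and multiples of basis vectors present there. Then push $z(\theta,\{1,\dots,M\})$ down the out-arborescence.

Suppose that a new block $X$ has at least $C_0$ peers. The $m$ units given by $(**)$ have distinct colors. More than $M2^M$ of them have no unused edge entering $X$.

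Fix $i$. Each of these units contains a walk from its $y_i$ through its apex to $X$. If some $y_i$ lies in $X$, then $\mathbf e_i\in W_X$. Otherwise, each walk enters $X$ by a regular edge, whose label is $z(\theta,S)$ with $i\in S$. At least $M$ of these labels have the same $S$, and again $\mathbf e_i\in W_X$. Hence $\dim W_X=M$, contrary to Lemma 2.

**3) Completion.** By $(**)$, every connected set of at least $C_0$ peers now has $W_X=\mathbb R^M$. So all later blocks also have fewer than $C_0$ peers.

Suppose that $W_v\ne\mathbb R^M$. Let $Y$ be the set of peers that reach $v$ by an unused path on which every peer $x$ has $W_x\subseteq W_v$. Then $Y$ is connected and $W_Y=W_v$, so $|Y|<C_0$. By safety, an unused edge enters $Y$. Its tail holds a vector $z\notin W_v$, since otherwise the tail would belong to $Y$. Pushing $z$ over this edge and along an unused path in $Y$ to $v$ increases $\dim W_v$.

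This operation affects only peers within distance $2C_0$ of $v$. Partition $V$ into boundedly many $4C_0$-separated sets, and treat one set per round. After $M$ passes, every $v\ne r$ has exactly $M$ used incoming edges, and their labels form a basis.

Phases 2 and 3 have boundedly many rounds. Within a round, different operations affect disjoint sets of peers, and each makes boundedly many moves. Give each of these moves a *time*, consisting of its round and its position within its operation. There are boundedly many times and boundedly many distinct labels.

**4) Removing the coding.** Let class $i\le M$ consist of the edges labeled $\mathbf e_i$ in phase 1. Group the other used edges into classes $M+1,\dots,M+q$ by their time and label, in order of time. The number $q$ is bounded. Each class has one vector, and the following properties hold.

- (a) At each $v\ne r$, the vectors of the $M$ used incoming edges form a basis.
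- (b) Every class is acyclic.
- (c) If $(u,v)$ has class $j$, then $u=r$, or $u$ has an incoming edge of class $j$, or the vector of class $j$ is spanned by incoming edges of $u$ of classes below $j$.

Initially, a class above $M$ contains no two consecutive edges. Indeed, the middle peer would already have had that vector in its space when the first of the two edges was labeled.

We eliminate the highest class $j>M$ as follows. Treat its edges in topological order. When $(u,v)$ is reached, $u$ has no incoming edge of class $j$ left. By (a), $u$ has an incoming edge, of some class $j'<j$, whose vector is outside the span of the other $M-1$ vectors at $v$. If $u=r$, choose such a class among $1,\dots,M$. Move $(u,v)$ to class $j'$, and give it the vector of that class. This preserves (a), and it preserves (c) for the classes below $j$.

At this moment, $v$ has no outgoing edge of class $j'$. Otherwise, (c) would put the vector of class $j'$ in the span of the other $M-1$ vectors at $v$. So a reassigned edge is never followed by an old edge of its new class. This proves (b). It also shows that each path in the new class $j'$ consists of a path of the old class $j'$ followed by a path of the old class $j$.

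By induction, after $n$ eliminations, paths have length at most $2^n$ in the classes above $M$, and at most $C_0h+2^n$ in the classes $1,\dots,M$. After $q$ eliminations, every peer other than $r$ has exactly one incoming edge in each of the classes $1,\dots,M$. These classes are acyclic, so they are edge-disjoint spanning arborescences rooted at $r$, of depth at most $C_0h+2^q$. ∎
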